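\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{step}{Step}
\renewcommand{\thestep}{A.\arabic{step}}

\title{Short Proofs for Tournament Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a tournament auction the highest of $N$ binding bids meets the bid
of one further buyer in a second-price contest. Anderlini and Kim (2024) show,
for independent private values, that if this buyer's mean value exceeds every
possible value of the others, then for large $N$ the tournament raises more
revenue than a second-price auction.

We prove their theorem by adding up one incentive constraint per bidder. The
proof covers any sequence of equilibria in which the last buyer bids his value,
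whether or not the other bids are symmetric, monotone, differentiable or pure.
A second short argument gives their result that in symmetric monotone
equilibria the first $N$ bidders overbid.

\medskip
\noindent\textsc{Keywords}: Tournament Auctions, Overbidding, Large Auctions.

\noindent\textsc{JEL Classification}: C72, D44.
\end{abstract}

\section{Introduction}

We revisit the tournament auction of \citet{AK}, where $N$ ex-ante identical
bidders submit binding bids and the highest of them goes on to face a truthful
bidder $N+1$ under second-price rules.

Their main theorem (Proposition 7) concerns the case in which the mean value of
$N+1$ exceeds the highest possible value of the others. It says that, as $N$
grows, expected revenue converges to a limit strictly above that of the
standard second-price auction.

We derive this from a single inequality. Take any positive bid at which the
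highest first-stage type would make a profit against $N+1$. If that bid had a
sizable chance of winning the first stage, then \emph{each} of the $N$ bidders
could secure a sizable expected payoff. With one object for sale and $N$ large,
there is not enough surplus for this. So the winning bid is driven up to the
level at which the highest type just breaks even, and the theorem follows.

The argument does not rely on their overbidding result (Proposition 3), of
which we give a separate short proof. Both proofs are in the Appendix, whose
steps and equations carry the prefix ``A.''

\section{Related Literature}

The only earlier proof of the revenue theorem that we know is the one in
\citet{AK}. It assumes symmetric, monotone and differentiable bidding. Using
overbidding, it turns the first-order condition into a differential equation
that is singular at zero. It compares solutions for different $N$, first near
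the singularity and then globally, to show that bids increase with $N$. The
envelope theorem then identifies the limit of the top bid. We need none of
these steps, and so we do not obtain the monotonicity in $N$ as a by-product.
The function $S$, the break-even bid and the value of the limit revenue used
below all appear in their proof, as does the observation that very high bids
lose money.

That bidders' rents vanish in large single-object auctions is a familiar idea;
see \citet{BJ} and \citet{JK}. Summing the payoffs from simple deviations,
instead of solving for an equilibrium, is the standard method for bounding the
price of anarchy; see \citet{ST} and the survey by \citet{RST}. We borrow these
two ideas, but invoke no result from any of the papers cited.

\section{Setup}

\subsection{General}

The model is the commitment model of \citet{AK}. There is one object. The
private values $v_1,\dots,v_N$ of the $N\geq 2$ first-stage bidders have
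distribution $F$ on $[0,\bar v]$, where $\bar v>0$. The private value $w$ of
bidder $N+1$ has distribution $G$ on $[0,\bar w]$, where $\bar w\geq\bar v$.
All values are independent and all bidders are risk neutral. The distributions
have densities $f$ and $g$ that are positive on these intervals, and $f$ is
continuous.\footnote{\citet{AK} also take both densities to be bounded and
differentiable.}

The first-stage bidders submit non-negative sealed bids. Let $B_N$ be the
highest one. The bidder who made it \emph{qualifies}, with ties settled by any
rule, possibly random, that depends only on the profile of first-stage bids.
The object goes to the higher bidder between him and $N+1$, at a price equal to
the lower of their two bids. There are no other payments. Bids are not capped
unless we say so.

As in \citet{AK}, bidder $N+1$ follows his weakly dominant strategy of bidding
$w$. An \emph{equilibrium} is any Bayesian Nash equilibrium, pure or mixed, of
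the resulting game among the first $N$ bidders. This includes all the
equilibria that they consider. Expected revenue in an equilibrium is
\[
R^{CA}(N)=E[\min\{B_N,w\}].
\]
The benchmark $R^{NC}(N)$ is the expected revenue of a second-price auction
among all $N+1$ bidders, that is, the expected second-highest of
$v_1,\dots,v_N,w$.

\subsection{The Payoff from Qualifying}

Since $w$ is independent of everything that happens in the first stage, a
bidder with value $v$ who qualifies with bid $b$ has expected payoff
\[
S(b,v)=\int_0^b (v-\xi)\,g(\xi)\,d\xi ,
\]
where $g=0$ above $\bar w$. A bidder who does not qualify gets zero, and so
does one who bids zero.

The function $S$ is continuous, and non-decreasing in $v$. As a function of $b$
it starts at zero, increases strictly on $[0,v]$, decreases strictly on
$[v,\bar w]$, and equals $v-E(w)$ from $\bar w$ on.

\subsection{Asymmetric Bidders}

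Bidder $N+1$ is \emph{strong} if $E(w)>\bar v$. In this case
$S(\bar v,\bar v)>0>S(\bar w,\bar v)$. By the shape of $S$ just described,
there is then a \emph{break-even bid} $b^*\in(\bar v,\bar w)$ such that
\begin{equation}\label{breakeven}
S(b,\bar v)>0 \ \text{ if } 0<b<b^*,\qquad
S(b^*,\bar v)=0,\qquad
S(b,\bar v)<0 \ \text{ if } b>b^* .
\end{equation}

\section{Results}

\subsection{Equilibrium Overbidding}

The first result is Proposition 3 of \citet{AK}. It does not require $N+1$ to
be strong, and it allows for the bid cap that they use when $G=F$.

\begin{proposition}[Bids Exceed Values]\label{overbid}
Let first-stage bids be capped at $\bar b\in[\bar v,\infty]$, where
$\bar b=\infty$ means no cap. In any equilibrium in which the first $N$ bidders
use the same non-decreasing bidding function $b(\cdot)$, we have $b(v)>v$ for
every $v\in(0,\bar v]$ with $v<\bar b$.
\end{proposition}

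The proof uses one deviation. If $b(v)\leq v$, the types just below $v$ can bid
just above $v$. The cost is negligible because $S(\cdot,v)$ peaks at $v$, while
the gain from overtaking one another is not. There is no need to rule out
underbidding or ties beforehand.

\subsection{Revenue with Asymmetric Bidders}

The main result contains Proposition 7 of \citet{AK}, which is the case of
identical, non-decreasing and differentiable bidding functions.

\begin{proposition}[Limit Revenue with a Strong Bidder]\label{revenue}
Suppose that $E(w)>\bar v$. Along any sequence of equilibria, one for each $N$,
both limits below exist and
\begin{equation}\label{main}
\lim_{N\to\infty}R^{CA}(N)
\;=\;\bar v+(b^*-\bar v)\,[1-G(b^*)]
\;>\;\bar v
\;=\;\lim_{N\to\infty}R^{NC}(N).
\end{equation}
\end{proposition}

Formula \eqref{main} is easy to read. In the limit the qualifier has value
$\bar v$ and bids $b^*$. He breaks even, so when he wins the object he pays
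$\bar v$ on average. When he loses, bidder $N+1$ pays $b^*$, which is more.

Like the original, Proposition \ref{revenue} takes the equilibria as given and
does not assert their existence. For $F$ uniform on $[0,1]$ and $G$ uniform on
$[0,\bar w]$ with $\bar w>2$, \citet{AK} exhibit the equilibrium
$b(v)=2Nv/(N+1)$. There $b^*=2$ and the limit revenue is $2-2/\bar w$.

\begin{remark}[Finitely Many Bidders]
Suppose that $E(w)>\bar v$. For $c\in(0,b^*)$ let
$a(c)=E[\max\{S(c,v_1),0\}]$. Since $B_N$ and $w$ are independent, inequality
\eqref{key} in the Appendix shows that in every equilibrium
\[
R^{CA}(N)\;\geq\;\Pr(B_N\geq c)\,E[\min\{c,w\}]
\;\geq\;\Big(1-\frac{\bar v}{N\,a(c)}\Big)\,E[\min\{c,w\}].
\]
For $c$ near $b^*$ we have $E[\min\{c,w\}]>\bar v\geq R^{NC}(N)$. This gives an
explicit number of bidders, depending only on $F$ and $G$, beyond which every
equilibrium of the tournament outperforms the second-price auction.
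\end{remark}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\textbf{Proof of Proposition \ref{overbid}}]
Suppose that $b(v)\leq v$ for some $v\in(0,\bar v]$ with $v<\bar b$. For
$\epsilon\in(0,v)$ put $I=[v-\epsilon,v]$ and
\[
p=F(v)-F(v-\epsilon),\qquad
s=S(v+\epsilon,v-\epsilon),\qquad
\ell=2\epsilon\,[G(v+\epsilon)-G(v-\epsilon)].
\]
Since $S(v,v)>0$, for all small $\epsilon$ we have $s>0$ and
$v+\epsilon<\bar b$.

Let bidder $i$ deviate by bidding $v+\epsilon$ whenever $v_i\in I$. This raises
his bid, since $b(v_i)\leq b(v)\leq v$. If the deviation makes him qualify when
he otherwise would not, he gains $S(v+\epsilon,v_i)\geq s$. Let $q_i$ be the
ex-ante probability of this event. If he would have qualified anyway, he still
does, and he loses at most
\[
S(v_i,v_i)-S(v+\epsilon,v_i)=\int_{v_i}^{v+\epsilon}(\xi-v_i)\,g(\xi)\,d\xi
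\;\leq\;\ell .
\]
In all other cases his payoff is unchanged. He deviates with probability $p$,
so equilibrium requires $s\,q_i\leq p\,\ell$.

With probability $p^2F(v)^{N-2}$, both $v_1$ and $v_2$ lie in $I$ and all other
first-stage values are at most $v$. Then all first-stage bids are at most $v$,
so either of bidders 1 and 2 would qualify by deviating alone, while at least
one of them fails to qualify in equilibrium. Hence
\[
s\,p^2F(v)^{N-2}\;\leq\;s\,(q_1+q_2)\;\leq\;2p\,\ell .
\]
Divide by $p\,\epsilon$ and let $\epsilon\downarrow0$. Since $s\to S(v,v)$,
$p/\epsilon\to f(v)$ and $\ell/\epsilon\to0$, we get
$S(v,v)f(v)F(v)^{N-2}\leq0$. But all three factors are positive.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{revenue}}]
We bound the winning bid from above and from below, and then take limits.

\begin{step}\label{upper}
In any equilibrium, $B_N\leq b^*$ with probability one.
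\end{step}

If $b>b^*$, then $S(b,v)\leq S(b,\bar v)<0$ for every type $v$, by
\eqref{breakeven}. Since bidding zero yields zero, such a bid can be optimal
only if it qualifies with probability zero. So the probability that anyone
qualifies with a bid above $b^*$ is zero.

\begin{step}\label{lower}
Let $0<c<b^*$ and $a(c)=E[\max\{S(c,v_1),0\}]$. Then $a(c)>0$, and in any
equilibrium
\begin{equation}\label{key}
N\,a(c)\,\Pr(B_N<c)\;\leq\;\bar v .
\end{equation}
\end{step}

By \eqref{breakeven} and continuity, $S(c,v)>0$ for all $v$ near $\bar v$, so
$a(c)>0$.

Any first-stage bidder $i$ can bid $c$ when $S(c,v_i)>0$ and zero otherwise.
The other first-stage bids are independent of $v_i$, and they are all below $c$
with probability at least $\Pr(B_N<c)$. His ex-ante equilibrium payoff is
therefore at least $a(c)\Pr(B_N<c)$. But the payoffs of the $N$ first-stage
bidders sum to at most $\bar v$, because there is one object and its price is
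non-negative. This is \eqref{key}.

\begin{step}
The limits are as stated in \eqref{main}.
\end{step}

By Steps \ref{upper} and \ref{lower}, $B_N\to b^*$ in probability. By bounded
convergence,
\[
R^{CA}(N)\;\longrightarrow\;E[\min\{b^*,w\}]
\;=\;\bar v-S(b^*,\bar v)+(b^*-\bar v)\,[1-G(b^*)].
\]
Here $S(b^*,\bar v)=0$, and the last term is positive because
$\bar v<b^*<\bar w$.

Finally, the price in the second-price auction lies between the second-highest
of $v_1,\dots,v_N$ and $\bar v$. The former tends to $\bar v$ in probability,
so $R^{NC}(N)\to\bar v$.
\end{proof}

\end{document}
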